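# Sharp sensitivity analysis for rank tests in inexactly matched designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity analysis after matching assumes that a hidden covariate changes the odds of treatment by at most a factor $\Gamma$ among subjects with equal observed covariates, and then assigns that bias to every pair. We determine what the assumption implies for rank tests when subjects are sampled independently and paired subjects have different covariates. The bias of a pair is then random: it can approach $\Gamma^2$, but on average it is smaller than $\Gamma$. For pairs with equal propensity scores, we characterize the exact worst-case tail probability of every signed rank statistic with nondecreasing scores, at every sample size. We also give a closed-form reference distribution that is the smallest of its kind valid for all such statistics. It sharpens the conventional analysis for the sign and Wilcoxon tests. For Noether's test, the conventional analysis has worst-case type I error tending to one. We extend the method to unequal propensity scores and multiple controls. In an additive model, we show that design sensitivity is maximized by matching on the prognostic score, after which propensity score discrepancies affect only the effective sample size.

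**Keywords:** design sensitivity, hidden bias, matching, propensity score, signed rank test.

## 1 Introduction

### 1.1 Revisiting the standard bound for hidden bias

A paired experiment supports an exact test of no effect because each assignment is a fair coin flip. An observational study has no such guarantee, since paired subjects may differ on a covariate that was never measured. The standard response is the sensitivity analysis of Rosenbaum (1987, 2002). It supposes that subjects with the same observed covariates differ in their odds of treatment by at most a factor $\Gamma$. It then reports the p-value obtained when every coin is biased toward rejection by that factor.

This argument uses exact agreement on covariates, which real pairs rarely achieve. Even without hidden bias, inexact matching can invalidate the usual inferences (Sävje 2022; Guo and Rothenhäusler 2023; see also Jin 2026). Pimentel and Huang (2024) proposed covariate-adaptive inference, in which the assignment probabilities reflect differences in propensity scores. They also asked for a theory of design sensitivity that would explain the roles of the propensity and prognostic scores in matching. Their own sensitivity analysis, however, requires a baseline that the propensity score does not determine (Section 2.2). One must therefore first find out what hidden bias of size $\Gamma$ can do in an inexactly matched study.

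We answer this question for signed rank tests, with no outcome model, no smoothness assumption and no additional sensitivity parameter. The conventional bound turns out to err in both directions. With 80 positive differences among 100 pairs, the conventional sign test loses significance at $\Gamma=2.6$, although the conclusion holds until $\Gamma=5.0$. In contrast, statistics that use only the largest differences, which are favored for their design sensitivity (Rosenbaum 2012), can overstate robustness. In a standard Normal example, four tests have conventional design sensitivities ranging from 2.2 to 9.3. Under the new bound they range from 3.9 to 4.6.

Section 2 sets out the model. Section 3 gives the exact worst case and the reference distribution. Section 4 handles unequal propensity scores and multiple controls, and Section 5 treats design. Section 6 gives numerical comparisons, and Section 7 discusses earlier work and limitations. Proofs are in the appendix.

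## 2 Formal framework and problem setup

### 2.1 Hidden bias in matched designs

Subjects $(Y(1),Y(0),Z,X,U)$ are sampled independently, and we observe $X$, $Z$ and $Y=Y(Z)$. Treatment $Z$ is independent of the potential outcomes given $(X,U)$. Write $\lambda(x)=P(Z=1\mid X=x)\in(0,1)$ and $\pi(x,u)=P(Z=1\mid X=x,U=u)$. Fix $\Gamma>1$ and put $\gamma=\log\Gamma$. Rosenbaum's model is

$$\frac{\operatorname{odds}\pi(x,u)}{\operatorname{odds}\pi(x,u')}\le\Gamma\qquad\text{for all }x,u,u'.\tag{1}$$

We test the sharp null hypothesis $Y(1)=Y(0)$. A constant additive effect is tested by subtracting it from the treated outcomes.

Let $P_x^z$ be the law of $Y$ given $X=x$ and $Z=z$. By Bayes' rule,

$$r_x(y)=\frac{dP_x^1}{dP_x^0}(y)=\frac{\operatorname{odds}P(Z=1\mid X=x,Y=y)}{\operatorname{odds}\lambda(x)}.$$

Under the null hypothesis, the probability in the numerator is an average of values $\pi(x,u)$. Since $r_x$ has mean one under $P_x^0$,

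$$a_x\le r_x\le\Gamma a_x\qquad\text{for some }a_x\in[1/\Gamma,1].\tag{2}$$

Conversely, any laws satisfying (2), together with any $\lambda$, arise from a population satisfying (1) and the null hypothesis: take $U=Y$. We call these *null populations*.

The design has $K$ matched sets. Set $k$ has $n_k$ subjects, of whom one, indexed by $I_k$, is treated. All probabilities below are conditional on the set sizes and the covariates $X_{ki}$. We adopt the covariate-adaptive model of Pimentel and Huang: sets are independent, and

$$P(I_k=i)=p_{ki}=\frac{\operatorname{odds}\lambda(X_{ki})}{\sum_j\operatorname{odds}\lambda(X_{kj})}.\tag{3}$$

Given the treatments, the outcomes are independent with laws $P_{X_{ki}}^{Z_{ki}}$.

This model holds when sets are formed from covariates alone and retained if they contain one treated subject. It also holds when treated subjects and controls are paired at random within strata defined by $X$, because exchanging treatments within a pair leaves the chance of that pairing unchanged. Exact matching on the propensity score alone is an example. Algorithms that optimize over the observed treatments need not satisfy (3).

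Call a pair *balanced* if $p_{k1}=p_{k2}=1/2$. Its two covariate vectors may be far apart. For pairs, let $\zeta_k=Z_{k1}-Z_{k2}$, so the treated-minus-control difference is $D_k=\zeta_k(Y_{k1}-Y_{k2})$. Given scores $0\le q_1\le\dots\le q_K$, the signed rank statistic is

$$T=\sum_{k=1}^K q_{R_k}e_k\zeta_k,\tag{4}$$

where $e_k=\operatorname{sgn}(Y_{k1}-Y_{k2})$ and $R_k$ is the rank of $|D_k|$. Tied ranks and zero differences are resolved at random.

### 2.2 Covariate discrepancies undermine a constant bound on bias

Given the outcomes in pair $k$, the odds that its first subject is treated are $(p_{k1}/p_{k2})L_k$, where

$$L_k=r_{X_{k1}}(Y_{k1})\big/r_{X_{k2}}(Y_{k2}).$$

If the covariates agree, the constant $a_x$ cancels and $L_k\in[1/\Gamma,\Gamma]$. Otherwise we know only that $L_k\in[\Gamma^{-2},\Gamma^2]$, even when the propensity scores agree.

Pimentel and Huang write (1) as $\operatorname{logit}\pi=\kappa(x)+\gamma u$ with $u\in[0,1]$, and identify $\kappa$ with $\operatorname{logit}\lambda$ (Section 5 of the arXiv version). But $\lambda$ is an average of $\pi$ over $U$. The difference $\kappa(x)-\operatorname{logit}\lambda(x)$ is an unknown number in $[-\gamma,0]$ that can vary within a pair.

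There is also an effect in the opposite direction. Each $r_x$ has mean one and the two subjects are independent, so $L_k$ cannot be extreme too often. To account for both effects, define the *bias* of a balanced pair as

$$B_k=|E(\zeta_k\mid Y_{k1},Y_{k2})|=\frac{|L_k-1|}{L_k+1}.$$

The conventional analysis sets every $B_k$ equal to $\rho=(\Gamma-1)/(\Gamma+1)$. For balanced pairs, so does the analysis of Pimentel and Huang. We instead find the least favorable distribution of $B_k$.

## 3 Sensitivity analysis for balanced pairs

### 3.1 The exact worst case

For distributions $G_1,\dots,G_K$ on $[0,1]$, construct a random variable as follows. Draw independent $B_k\sim G_k$ and sort them as $B_{(1)}\le\dots\le B_{(K)}$. Then draw conditionally independent signs $S_j\in\{-1,1\}$ with means $B_{(j)}$, and put

$$T(G_1,\dots,G_K)=\sum_j q_jS_j.$$

The conventional reference distribution takes every $G_k$ to be a point mass at $\rho$.

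Write $s=\sinh(\gamma/2)$ and $h=\cosh(\gamma/2)$, so that $\rho=s/h$. For $\xi\in[0,\gamma/2]$, put $A=\gamma/4+\xi/2$ and $C=\gamma/4-\xi/2$. Let $G_\xi$ be the following three-point distribution.

| $i$ | Point $b_i$ | Probability $w_i$ |
|---|---|---|
| 1 | $\tanh 2A$ | $\sinh^2C\,\cosh 2A\,/s^2$ |
| 2 | $\tanh\xi$ | $2\sinh A\,\sinh C\,\cosh\xi\,/s^2$ |
| 3 | $\tanh 2C$ | $\sinh^2A\,\cosh 2C\,/s^2$ |

**Theorem 1.** *Suppose the $K$ pairs are balanced and their $2K$ covariate values are distinct. For all scores and every $t$,*

$$\max_{\text{null populations}}P(T\ge t)=\max_{\xi_1,\dots,\xi_K\in[0,\gamma/2]}P\{T(G_{\xi_1},\dots,G_{\xi_K})\ge t\}.$$

*The maximum is attained with continuous outcomes. The upper bound does not require distinct covariates. It also holds when the signs $e_k$ and the permutation $R$ in (4) are any functions of all the outcomes, the covariates and independent random numbers.*

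In the worst case, each subject's outcome equals its hidden log-odds $\log r_x(Y)$. The search over all outcome distributions thus reduces to one number per pair. The last assertion covers regression residuals, multivariate outcomes and other rankings computed without the treatment labels.

### 3.2 A closed-form reference distribution

A single distribution can replace the search over $\xi_1,\dots,\xi_K$. Define

$$\tau=\frac{2\sinh^3(\gamma/3)}{s^2},\qquad v_0=\frac{h}{1+h}=\frac{1+\Gamma}{(1+\sqrt\Gamma)^2}>\frac12 .$$

For $c=\tanh z\in[0,1)$, let

$$J_1(c)=\tau-c,\qquad J_2(c)=v_0(\rho-c),\qquad J_3(c)=\frac{\sinh^3\{(\gamma-z)_+/3\}}{s^2\cosh z}.$$

Let $c_1=(1+h)\tau-s$, which solves $J_1=J_2$, and let $c_2$ be the unique solution of $J_2=J_3$. Let $G^*$ be the law of a variable $B^*$ with

$$P(B^*>c)=\begin{cases}1,&c<c_1,\\ v_0,&c_1\le c<c_2,\\ s^{-2}\sinh^2\{(\gamma-z)_+/3\}\cosh\{(\gamma+2z)/3\},&c_2\le c<1.\end{cases}\tag{5}$$

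Write $T^*=T(G^*,\dots,G^*)$.

**Theorem 2.**

*(a) Equation (5) defines a distribution, and for $c\in[0,1)$,*

$$E(B^*-c)_+=\max_\xi\int(b-c)_+\,dG_\xi(b)=\max\{J_1(c),J_2(c),J_3(c)\}.$$

*(b) For balanced pairs from any null population, $P(T\ge t)\le P(T^*\ge t)$ for all $K$, all scores and all $t$.*

*(c) If (b) also holds with another distribution $G$ on $[0,1]$ in place of $G^*$, then $P(T^*\ge t)\le P\{T(G,\dots,G)\ge t\}$ for all $K$, all scores and all $t$.*

A valid finite-sample p-value is therefore obtained by drawing biases from (5), sorting them, and flipping one coin for each rank. No other distribution of biases that is valid for all scores ever gives a smaller p-value.

For the sign test, the number of positive differences is compared with a binomial distribution whose success probability is

$$\frac12+\frac{\sinh^3(\gamma/3)}{\sinh^2(\gamma/2)}\qquad\text{in place of}\qquad\frac{\Gamma}{1+\Gamma}.\tag{6}$$

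This bound is attained at every sample size, by taking every $\xi_k=\gamma/6$.

### 3.3 Large-sample comparison with the conventional analysis

Let $q_j=\varphi(j/K)$, where $\varphi\ge0$ is bounded and nondecreasing on $[0,1]$ and integrates to one. Wilcoxon's statistic has $\varphi(u)=2u$. The statistic of Noether (1973) counts signs among the largest fraction $v$ of the absolute differences, so $\varphi(u)=1\{u>1-v\}/v$. The usual choice is $v=1/3$, and $v=1$ gives the sign test.

Write $G_\nu=\int G_\xi\,d\nu(\xi)$ for a mixture, and define

$$\beta(G)=\int_0^1\varphi(u)G^{-1}(u)\,du,\qquad \bar\beta=\sup_\nu\beta(G_\nu),\qquad\beta^*=\beta(G^*).$$

The conventional critical value for $T/K$ tends to $\rho$ for every $\varphi$.

**Theorem 3.** *Under the conditions of Theorem 1, the following hold.*

*(a) As $K\to\infty$, the maximum over null populations of $P(T/K\ge t)$ tends to one if $t<\bar\beta$ and to zero if $t>\bar\beta$. Also, $T^*/K\to\beta^*\ge\bar\beta$ in probability.*

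*(b) For Noether's statistic, $\bar\beta=\beta^*$. This value exceeds $\rho$ if $v<v_0$ and is less than $\rho$ if $v>v_0$. It tends to $(\Gamma^2-1)/(\Gamma^2+1)$ as $v\to0$.*

*(c) For Wilcoxon's statistic, $\beta^*<\rho$ whenever $1<\Gamma\le1600$.*

For every $\Gamma>1$, then, the conventional analysis of Noether's statistic with $v\le1/2$ has worst-case type I error tending to one. The new analysis is strictly sharper for the sign test at every $\Gamma>1$. In large samples it is also sharper for Wilcoxon's test over the range in (c).

## 4 Adapting the analysis to propensity score discrepancies

Unbalanced pairs can be made balanced before outcomes are examined. Retain pair $k$ independently with probability $\min(p_{k1},p_{k2})/p_{kI_k}$. For either $i$, the probability that subject $i$ is treated and the pair is retained is then $\min(p_{k1},p_{k2})$. The retained pairs are balanced and their outcome laws given treatment are unchanged, so Theorems 1 and 2 apply exactly.

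Weighting avoids discarding pairs and also accommodates multiple controls. Fix an integer $m$ and scores $0\le q_1\le\dots\le q_m$ summing to one. Let $g(d_1,\dots,d_m)$ be the signed rank statistic of $m$ differences, averaged over the resolution of ties. Kernels of this kind are used by Rosenbaum (2011). Taking $m=1$ gives the sign test, and $m=2$ with $q=(0,1)$ gives Wilcoxon's kernel $\operatorname{sgn}(d_1+d_2)$. Compute $\beta^*$ from the nondecreasing polynomial

$$\varphi(u)=m\sum_{j=1}^m q_j\binom{m-1}{j-1}u^{j-1}(1-u)^{m-j}.\tag{7}$$

In set $k$, let $W_k$ be the measure that places mass $p_{kj}$ at $Y_{kI_k}-Y_{kj}$ for each control $j$. These are within-set analogues of overlap weights (Li et al. 2018). For a collection $\mathcal S=\{k_1,\dots,k_m\}$ of distinct sets, put

$$H_{\mathcal S}=\int\{g(d_1,\dots,d_m)-\beta^*\}\,dW_{k_1}(d_1)\cdots dW_{k_m}(d_m).$$

Let $V$ be the average of $H_{\mathcal S}$ over all collections, and let $V_k$ be its average over those containing $k$. Set $\hat\sigma^2=m^2K^{-1}\sum_k(V_k-V)^2$.

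**Theorem 4.** *For every null population and every design satisfying (3), $EV\le0$ and*

$$P(V\ge t)\le\exp\{-Kt^2/(2m^2)\}\qquad\text{for }t>0.$$

*Along any sequence of such populations and designs with $K\operatorname{Var}(V)$ bounded away from zero, and for $\alpha<1/2$,*

$$\limsup_{K\to\infty}P(\sqrt K\,V>z_{1-\alpha}\hat\sigma)\le\alpha,$$

*where $z_{1-\alpha}$ is the standard Normal quantile.*

The bound $\beta^*$ does not depend on the propensity score discrepancies.

The total variation bound of Pimentel and Huang for estimated scores also carries over. Suppose $\hat\lambda$ is fitted in an independent sample. The population with propensity score $\hat\lambda$ and the same laws $P_x^z$ is again a null population. Hence any of the level guarantees above worsens by at most the total variation distance between the assignment distributions given by $\lambda$ and $\hat\lambda$.

## 5 Design sensitivity: the prognostic score and the propensity score

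Design sensitivity is evaluated when there is a treatment effect and no hidden bias (Rosenbaum 2004). It is the value $\tilde\Gamma$ such that power tends to one for $\Gamma<\tilde\Gamma$ and to zero for $\Gamma>\tilde\Gamma$. Suppose that

$$Y=\mu(X)+\delta Z+\varepsilon,\qquad\delta>0,$$

where $\varepsilon$ is independent of $(X,Z)$ and has a positive log-concave density on the line. Then $\mu$ is a prognostic score (Hansen 2008). Let $\eta$ be the difference of two independent errors.

For a paired design, put $\Delta_k=\mu(X_{k1})-\mu(X_{k2})$ and $\omega_k=4p_{k1}p_{k2}$. Assume $K^{-1}\sum_k\omega_k\to\omega>0$. Assume also that the distribution placing mass proportional to $\omega_k$ at each of $\pm\Delta_k$ converges weakly to the law of a variable $\Delta$, taken independent of $\eta$. Let $\theta$ be the mean of $g$ applied to $m$ independent copies of $\delta+\eta+\Delta$.

**Theorem 5.** *For the studentized test of Theorem 4, the following hold.*

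*(a) The design sensitivity $\tilde\Gamma$ is the unique solution of $\beta^*(\Gamma)=\theta$.*

*(b) Let $\tilde\Gamma_0$ be its value when $\Delta=0$, which does not depend on the propensity scores. Then $\tilde\Gamma\le\tilde\Gamma_0$, with equality if and only if $\Delta=0$ almost surely.*

*(c) If every $\Delta_k=0$ and $\sqrt K\{\theta-\beta^*(\Gamma_K)\}\to a$, then the power at $\Gamma_K$ tends to*

$$\Phi\left(\frac{a\sqrt\omega}{m\varsigma}-z_{1-\alpha}\right),\qquad \varsigma^2=\operatorname{Var}\,E\{g(D_1,\dots,D_m)\mid D_1\}.$$

In this model the two scores have distinct roles. Persistent prognostic discrepancies lower the design sensitivity, and no increase in sample size repairs the loss. Once they are removed, propensity score discrepancies only replace $K$ by the effective sample size $\sum_k4p_{k1}p_{k2}$.

## 6 Numerical comparisons

The values below are rounded numerical evaluations of the formulas above. Table 1 reports $(1+\beta^*)/(1-\beta^*)$. This is the parameter at which a conventional analysis has the same limiting critical value as the new analysis at $\Gamma$.

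**Table 1.** Equivalent parameter for a conventional analysis.

| Statistic | $\Gamma=2$ | $\Gamma=3$ | $\Gamma=5$ | $\Gamma=10$ |
|---|---|---|---|---|
| Sign | 1.51 | 1.92 | 2.60 | 3.95 |
| Wilcoxon | 1.76 | 2.47 | 3.81 | 6.97 |
| Noether, $v=1/3$ | 2.08 | 3.21 | 5.65 | 12.7 |
| Noether, $v=1/10$ | 2.62 | 4.78 | 10.8 | 36 |

The sign and Noether rows are sharp. The Wilcoxon row is an upper bound. At $\Gamma=5$, the choice $\xi=0.13$ shows that the sharp value lies between 3.57 and 3.81.

Table 2 gives design sensitivities for balanced pairs with $D_k\sim N(1/2,1)$. They are found by equating the limit of $T/K$ to $\rho$ or to $\beta^*$.

**Table 2.** Design sensitivity with Normal differences.

| Analysis | Sign | Wilcoxon | Noether, $v=1/3$ | Noether, $v=1/10$ |
|---|---|---|---|---|
| Conventional | 2.2 | 3.2 | 5.0 | 9.3 |
| Theorem 2 | 3.9 | 4.0 | 4.5 | 4.6 |

The ordering of the tests is unchanged, but most of the spread disappears. In this example, it came mainly from a bound that is too large for the first two tests and, for inexact pairs, too small for the last two.

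## 7 Discussion

Several authors have weakened the assumption that every pair has the maximal bias. Hasegawa and Small (2017) and Fogarty and Hasegawa (2019) bound an average bias, and Wu and Li (2025) bound its quantiles. Lin et al. (2026) restrict the distribution of the confounder through a second parameter. In those analyses the investigator supplies the restriction, whereas here it follows from (1) and independent sampling. Yadlowsky et al. (2022) also use (1) in a population model, and obtain bounds on average effects by estimating outcome regressions. The appearance of $\Gamma^2$ reflects the known relation between (1) and the marginal sensitivity model (Zhao et al. 2019). For the conventional analysis, the benefit of reducing outcome heterogeneity was shown by Rosenbaum (2005) and Zubizarreta et al. (2014).

Two ideas in the proofs come from elsewhere. Condition (2) is the bounded range property from differential privacy (Durfee and Rogers 2019). The reduction to two identical binary experiments in Lemma 2 follows the composition argument of Dong et al. (2020). Lemma 1 uses the transposition argument of Hollander et al. (1977). Treating a test as a ranked list of guesses also parallels work on privacy auditing (Steinke et al. 2023; Xiang et al. 2025).

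The results have three main limitations. First, they average over the outcomes of independently sampled subjects. They are not conditional on the potential outcomes, and they do not contradict the sharpness of Rosenbaum's conditional bound. They are also intended for outcomes with few ties, since random tie-breaking wastes information.

Second, sharpness allows the outcome law to vary freely with the covariates. Exact matching, or smoothness together with very close pairs, can rule out the least favorable populations. For multiple controls we prove validity but not sharpness.

Third, we assume (3), with a known or independently estimated propensity score. Combining these bounds with inference that conditions on an optimizing algorithm (Pimentel and Yu 2024) is not addressed here.

## References

Dong, J., Durfee, D., and Rogers, R. (2020). Optimal differential privacy composition for exponential mechanisms and the cost of adaptivity. arXiv:1909.13830.

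Durfee, D. and Rogers, R. (2019). Practical differentially private top-k selection with pay-what-you-get composition. *NeurIPS*.

Fogarty, C. B. and Hasegawa, R. B. (2019). Extended sensitivity analysis for heterogeneous unmeasured confounding with an application to sibling studies of returns to education. *Ann. Appl. Statist.* 13.

Guo, K. and Rothenhäusler, D. (2023). On the statistical role of inexact matching in observational studies. *Biometrika* 110.

Hansen, B. B. (2008). The prognostic analogue of the propensity score. *Biometrika* 95.

Hasegawa, R. and Small, D. (2017). Sensitivity analysis for matched pair analysis of binary data: from worst case to average case analysis. *Biometrics* 73.

Hollander, M., Proschan, F., and Sethuraman, J. (1977). Functions decreasing in transposition and their applications in ranking problems. *Ann. Statist.* 5.

Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

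Li, F., Morgan, K. L., and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. *JASA* 113.

Lin, M., Fogarty, C. B., and Xu, G. (2026). Stochastic sensitivity analysis for matched observational studies. arXiv:2606.05120.

Noether, G. E. (1973). Some simple distribution-free confidence intervals for the center of a symmetric distribution. *JASA* 68.

Pimentel, S. D. and Huang, Y. (2024). Covariate-adaptive randomization inference in matched designs. *JRSS B* 86. arXiv:2207.05019.

Pimentel, S. D. and Yu, R. (2024). Re-evaluating the impact of hormone replacement therapy on heart disease using match-adaptive randomization inference. arXiv:2403.01330.

Rosenbaum, P. R. (1987). Sensitivity analysis for certain permutation inferences in matched observational studies. *Biometrika* 74.

Rosenbaum, P. R. (2002). *Observational Studies*, 2nd ed. Springer.

Rosenbaum, P. R. (2004). Design sensitivity in observational studies. *Biometrika* 91.

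Rosenbaum, P. R. (2005). Heterogeneity and causality. *Amer. Statist.* 59.

Rosenbaum, P. R. (2011). A new U-statistic with superior design sensitivity in matched observational studies. *Biometrics* 67.

Rosenbaum, P. R. (2012). An exact adaptive test with superior design sensitivity in an observational study of treatments for ovarian cancer. *Ann. Appl. Statist.* 6.

Sävje, F. (2022). On the inconsistency of matching without replacement. *Biometrika* 109.

Steinke, T., Nasr, M., and Jagielski, M. (2023). Privacy auditing with one (1) training run. *NeurIPS*.

Wu, D. and Li, X. (2025). Sensitivity analysis for quantiles of hidden biases in matched observational studies. *JASA*.

Xiang, Z. et al. (2025). Tight privacy audit in one run. Preprint.

Yadlowsky, S., Namkoong, H., Basu, S., Duchi, J., and Tian, L. (2022). Bounds on the conditional and average treatment effect with unobserved confounding factors. *Ann. Statist.* 50.

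Zhao, Q., Small, D. S., and Bhattacharya, B. B. (2019). Sensitivity analysis for inverse probability weighting estimators via the percentile bootstrap. *JRSS B* 81.

Zubizarreta, J. R., Paredes, R. D., and Rosenbaum, P. R. (2014). Matching for balance, pairing for heterogeneity in an observational study of the effectiveness of for-profit and not-for-profit high schools in Chile. *Ann. Appl. Statist.* 8.

## A Appendix

For a distribution $G$ on $[0,1]$, write

$$J_G(c)=\int(b-c)_+\,dG(b),\qquad M_G(v)=\int_{1-v}^1G^{-1}(u)\,du.$$

Write $G\preceq G'$ if $J_G\le J_{G'}$ on $[0,1]$. We use the standard identities

$$M_G(v)=\min_{c\in[0,1]}\{cv+J_G(c)\},\qquad J_G(c)=\max_{v\in[0,1]}\{M_G(v)-cv\}.\tag{8}$$

### A.1 Proof of Theorem 1

**Lemma 1.** *Suppose the pairs are balanced and $B_k$ has law $G_k$. Then*

$$P(T\ge t)\le P\{T(G_1,\dots,G_K)\ge t\}.$$

*Equality holds if $e_kE(\zeta_k\mid Y_{k1},Y_{k2})=B_k$ for all $k$ and $R$ ranks the $B_k$ in nondecreasing order. The right side is nondecreasing in each $G_k$ under $\preceq$.*

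*Proof.* For $b\in[-1,1]^K$, let $f(b)=P(\sum_jq_jS_j\ge t)$, where the $S_j$ are independent signs with means $b_j$. This function is affine and nondecreasing in each coordinate. Let $F(b)$ be the maximum of $f$ over rearrangements of $b$.

Suppose $i<j$ and $b_i>b_j$. Exchanging these two means moves probability $(b_i-b_j)/2$ from $(S_i,S_j)=(1,-1)$ to $(-1,1)$. Since $q_j\ge q_i$, this cannot decrease $f$. The sorted arrangement therefore attains $F(b)$, and

$$P\{T(G_1,\dots,G_K)\ge t\}=EF(B_1,\dots,B_K).$$

Given all outcomes and auxiliary random numbers, the signs $e_k\zeta_k$ are independent with means at most $B_k$. The conditional probability of $T\ge t$ is thus at most $F(B_1,\dots,B_K)$, with equality under the stated conditions. The $B_k$ are independent, so taking expectations proves the first two claims.

In each coordinate, $F$ is a maximum of finitely many nondecreasing affine functions. On $[0,1]$ it is therefore a constant plus a nonnegative combination of functions $(b-c)_+$. Replacing the $G_k$ one at a time proves the last claim. ∎

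**Lemma 2.** *In a null population, the law $G$ of the bias of a balanced pair satisfies $G\preceq G_\xi$ for some $\xi\in[0,\gamma/2]$.*

*Proof.* Let $Q^\pm$ be the joint law of the two outcomes when $\zeta=\pm1$. Their unconditional law is $(Q^++Q^-)/2$, and $L=dQ^+/dQ^-$. Hence

$$J_G(c)=E_{Q^-}\psi_c(L),\qquad \psi_c(l)=\tfrac12\{|l-1|-c(l+1)\}_+ .$$

The function $\psi_c$ is convex.

Under $Q^-$, $L$ is the product of the independent variables $r_{X_1}(Y_1)$ and $1/r_{X_2}(Y_2)$. Each has mean one. By (2), they lie in intervals $[a_1,\Gamma a_1]$ and $[a_2,\Gamma a_2]$ with $a_i\in[1/\Gamma,1]$.

Replace each factor in turn by the mean-one variable on the endpoints of its interval. A convex function lies below its chord, so $E\psi_c(L)$ does not decrease. The upper endpoint has probability $(a_i^{-1}-1)/(\Gamma-1)$. With $a=\sqrt{a_1a_2}$, the product is now supported on $a^2,\Gamma a^2,\Gamma^2a^2$.

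Next replace both $a_i$ by $a$. This preserves the three points and the mean. The mass at the largest point does not decrease, because

$$(a_1^{-1}-1)(a_2^{-1}-1)\le(a^{-1}-1)^2.$$

Two laws on these points with equal means differ by a multiple of $(\Gamma,-\Gamma-1,1)$. Here the multiple is nonnegative, and this signed measure has a nonnegative integral against every convex function. So again $E\psi_c(L)$ does not decrease, for every $c$.

Finally, write $a=e^{-2C}$ and $\Gamma a=e^{2A}$, so that $A+C=\gamma/2$. Each factor takes the values $e^{2A}$ and $e^{-2C}$ with probabilities

$$e^{-A}\sinh C/s\qquad\text{and}\qquad e^{C}\sinh A/s.\tag{9}$$

Multiplying the three probabilities for the product by $(1+L)/2$ gives the table in Section 3.1, with $\xi=|A-C|$. That distribution is unchanged when $A$ and $C$ are exchanged. ∎

The two lemmas give the upper bound in Theorem 1. The maximum over $(\xi_1,\dots,\xi_K)$ exists because $F$ and the entries of the table are continuous.

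To attain it, fix the $\xi_k$ and specify the outcomes in pair $k$ as follows.

- The first subject has outcome $2A$ or $-2C$. The probabilities are (9) under control, and $e^A\sinh C/s$ and $e^{-C}\sinh A/s$ under treatment.
- The second subject has outcome $-2A$ or $2C$, with the same probabilities but with treatment and control exchanged.

For both subjects $r_x(y)=e^y$, so (2) holds. Since the covariate values are distinct, these choices define a null population.

Now $Y_{k1}-Y_{k2}=\log L_k$, and $B_k=\tanh(|D_k|/2)$ has law $G_{\xi_k}$. The equality conditions of Lemma 1 hold. Adding sufficiently small independent uniform noise makes the outcomes continuous. It preserves the likelihood ratios, the signs of nonzero differences and the order of unequal biases, so equality persists. ∎

### A.2 Proof of Theorem 2

**Part (a).** Put $J=\max_\xi J_{G_\xi}$ and $c=\tanh z$. The quantity $J_{G_\xi}(c)$ is the largest sum of the terms $w_i(b_i-c)$ over subsets of $\{1,2,3\}$. Since $b_1$ is the largest point, the set of indices with $b_i>c$ is either empty or one of the four sets below. We use repeatedly that, by concavity of $\log\sinh$, a product of hyperbolic sines of nonnegative arguments with a fixed sum is largest when the arguments are equal.

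*The set $\{1,2,3\}$.* The identity $E\zeta=0$ gives $w_1b_1+w_2b_2=w_3b_3$. The sum is therefore

$$2\sinh^2A\,\sinh 2C/s^2-c.$$

Since $A+A+2C=\gamma$, its maximum is $J_1(c)$, attained at $\xi=\gamma/6$.

*The set $\{1,3\}$.* Put $y=\cosh\xi\ge1$, so that $2\sinh A\sinh C=h-y$. Then $w_1b_1+w_3b_3=(h-y)/s$ and $w_2=(h-y)y/s^2$. The sum is

$$(h-y)(s+cy)/s^2-c.$$

Its derivative in $y$ is $\{c(h-2y)-s\}/s^2$, which is negative because $h-2<s$. Its maximum is $J_2(c)$, attained at $\xi=0$.

*The set $\{1\}$.* The sum is

$$\frac{\sinh^2C\,\sinh(2A-z)}{s^2\cosh z}.$$

The three arguments add to $\gamma-z$, so this is at most $J_3(c)$. Equality holds at $C=(\gamma-z)_+/3$. If that choice has $C>A$, exchange $A$ and $C$ and use the third point.

*The set $\{1,2\}$.* This case arises only if $z<\xi\le\gamma/2$. The sum equals

$$w_3(b_3+c)-c=\frac{\sinh^2A\,\sinh(2C+z)}{s^2\cosh z}-c\le\frac{\sinh^3\{(\gamma+z)/3\}}{s^2\cosh z}-c.$$

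Using $4\sinh^3x=\sinh3x-3\sinh x$, we find

$$\sinh^3\frac{\gamma+z}3-\sinh^3\frac{\gamma-z}3-s^2\sinh z=\frac12\sinh\frac z3\left(1+2\cosh\frac{2z}3-3\cosh\frac\gamma3\right)\le0 .$$

So this sum is also at most $J_3(c)$. We conclude that $J=\max(J_1,J_2,J_3)$.

It remains to order the branches. The function $J_3$ is a maximum of affine functions of $c$, hence convex. Differentiation shows that $-J_3'$ is the last expression in (5), and

$$-J_3'(0)=\frac{\cosh\gamma-\cosh(\gamma/3)}{4s^2}<\frac12<v_0<1.$$

Thus $J_1-J_2$ and $J_2-J_3$ are strictly decreasing.

Take $c=\tanh(\gamma/4)=s/(1+h)$. The set $\{1,2,3\}$ cannot arise, because $\xi+2C=\gamma/2$. Also $J_2(c)=s/(1+h)^2=2J_3(c)$. Hence $J=J_2$ at this point.

In addition, $J_1(0)\ge J_2(0)$, since $\tau$ is the largest mean of any $G_\xi$, and $J_3(\rho)>0=J_2(\rho)$. It follows that $0\le c_1<c_2<\rho$, and that $J$ equals $J_1$, $J_2$ and $J_3$ on the three successive intervals in (5). So (5) is the negative right derivative of the convex function $J$, which vanishes for $c\ge\tanh\gamma$. It defines a distribution with $J_{G^*}=J$.

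**Part (b).** By (a), $G_\xi\preceq G^*$ for every $\xi$. Apply Lemmas 1 and 2.

For part (c) we need a law of large numbers.

**Lemma 3.** *Let $q_j=\varphi(j/K)$ as in Section 3.3, and let $\bar G=K^{-1}\sum_kG_k$. Then*

$$E\left|T(G_1,\dots,G_K)/K-\beta(\bar G)\right|\le3\varphi(1)/\sqrt K.$$

*Proof.* Let $\hat G$ be the empirical distribution of the $B_k$. Given the $B_k$, the statistic divided by $K$ has standard deviation at most $\varphi(1)/\sqrt K$. Its conditional mean is within $\varphi(1)/K$ of $\beta(\hat G)$, by monotonicity of $\varphi$. Finally,

$$|\beta(\hat G)-\beta(\bar G)|\le\varphi(1)\int_0^1|\hat G(b)-\bar G(b)|\,db,$$

and the right side has expectation at most $\varphi(1)/(2\sqrt K)$. ∎

**Part (c).** By the construction in A.1, $T(G,\dots,G)$ must stochastically dominate $T(G_\xi,\dots,G_\xi)$. Take Noether's scores, compare means, and let $K\to\infty$. Lemma 3 gives $M_G(v)\ge M_{G_\xi}(v)$ for all $v$ and $\xi$. By (8), $J_G\ge J_{G_\xi}$ for all $\xi$, so $G^*\preceq G$. Lemma 1 completes the proof. ∎

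### A.3 Proof of Theorem 3

**Part (a).** For $t>\bar\beta$, apply Theorem 1 and Lemma 3, which is uniform in the $\xi_k$. For $t<\bar\beta$, choose $\nu$ with $\beta(G_\nu)>t$. The maximum in Theorem 1 is at least its average over independent draws $\xi_k\sim\nu$. That average is $P\{T(G_\nu,\dots,G_\nu)\ge Kt\}$, which tends to one. Lemma 3 gives the limit of $T^*/K$, and Theorem 2(b) then gives $\beta^*\ge\bar\beta$.

**Part (b).** Write $M=M_{G^*}$. The function $cv+J_{G_\nu}(c)$ is continuous, convex in $c\in[0,1]$ and linear in $\nu$. By (8) and the minimax theorem,

$$\sup_\nu M_{G_\nu}(v)=\min_c\{cv+J(c)\}=M(v).$$

Hence $\bar\beta=\beta^*=M(v)/v$.

Since $J\ge J_2$ with equality at some point, $M(v_0)=\rho v_0$. The function $M(v)-\rho v$ is concave and vanishes at $0$ and $v_0$. The support of $G^*$ extends to $\tanh\gamma$, so its slope at zero is $\tanh\gamma-\rho>0$. It is therefore positive on $(0,v_0)$ and negative on $(v_0,1]$. Also, $M(v)/v\to\tanh\gamma=(\Gamma^2-1)/(\Gamma^2+1)$ as $v\to0$.

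**Part (c).** Here $\beta^*=2\int_0^1M(v)\,dv$. On $[0,v_0]$, (8) gives $M(v)\le\rho v+J(\rho)$, where $J(\rho)=\sinh^3(\gamma/6)/(s^2h)$. On $[v_0,1]$, (5) shows that $M$ is linear from $\rho v_0$ to $\tau$. Therefore

$$\beta^*\le\rho-(1-v_0)(\rho-\tau)+2v_0J(\rho).$$

Since $v_0/(1-v_0)=h$, the right side is less than $\rho$ exactly when

$$2\sinh^3(\gamma/6)+2\sinh^3(\gamma/3)<s^3/h.$$

By the triple-angle identity, this is equivalent to

$$s(1+2/h)<3\{\sinh(\gamma/6)+\sinh(\gamma/3)\}.$$

Put $u=\cosh(\gamma/6)$, so that $s=(4u^2-1)\sinh(\gamma/6)$ and $h=4u^3-3u$. The condition becomes $(2u-1)(1+2/h)<3$, or

$$(u^2-1)(8u-4u^2-1)>0.$$

This holds for $1<u<1+\sqrt3/2$. When $\Gamma\le1600$, we have $u<1.86<1+\sqrt3/2$. ∎

### A.4 Proof of Theorem 4

Let $Q_{kij}$ be the law of the treated-minus-control difference when subjects $i$ and $j$ of set $k$ form a balanced pair. Subject $i$ is treated with probability $p_{ki}$, and its difference from subject $j$ then receives weight $p_{kj}$. The product is symmetric in $i$ and $j$, so

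$$EW_k=\sum_{i<j}2p_{ki}p_{kj}\,Q_{kij}.\tag{10}$$

Apply Theorem 2(b) with $K=m$. The mean of $g$ over any $m$ independent balanced pairs is at most $\sum_jq_jEB^*_{(j)}$. By the formula for the densities of uniform order statistics, this sum is $\beta^*$ for the score function (7). Independence of the sets and (10) give $EH_{\mathcal S}\le0$.

Each $W_k$ has mass at most one, so $H_{\mathcal S}\in[-1-\beta^*,1-\beta^*]$. Changing one set changes $V$ by at most $2m/K$. The bounded differences inequality gives the stated tail bound.

For the last claim, let $O_k$ be the data in set $k$ and put $f_k=E(V_k\mid O_k)$. The terms

$$H_{\mathcal S}-EH_{\mathcal S}-\sum_{k\in\mathcal S}\{E(H_{\mathcal S}\mid O_k)-EH_{\mathcal S}\}$$

are bounded, and are uncorrelated unless their collections share at least two indices. Averaging them yields

$$V-EV=\frac mK\sum_k(f_k-Ef_k)+\mathcal R,\qquad E\mathcal R^2=O(K^{-2}).$$

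Thus $\sigma_K^2=m^2K^{-1}\sum_k\operatorname{Var}(f_k)$ equals $K\operatorname{Var}(V)+o(1)$. The $f_k$ are independent and bounded, so $\sqrt K(V-EV)/\sigma_K$ is asymptotically standard Normal.

Given $O_k$, the terms of $V_k$ are independent unless they share another index. Hence $E(V_k-f_k)^2=O(1/K)$, and the law of large numbers gives

$$\hat\sigma^2=\sigma_K^2+\frac{m^2}{K}\sum_k(Ef_k-EV)^2+o_P(1).\tag{11}$$

The middle term is nonnegative and $EV\le0$, which proves the claim. The expansion of $V$ and (11) do not use the null hypothesis. ∎

### A.5 Proof of Theorem 5

Put $D=\delta+\eta+\Delta$ and $D_0=\delta+\eta$. Let $N(v)=E[\operatorname{sgn}(D)1\{|D|>t_v\}]$, where $P(|D|>t_v)=v$, and define $N_0$ in the same way from $D_0$. Conditioning on the rank of one difference and integrating by parts gives

$$\theta=\varphi(0)N(1)+\int_0^1\varphi'(u)N(1-u)\,du.\tag{12}$$

The same formula with $M$ in place of $N$ gives $\beta^*$. The polynomial $\varphi$ is either identically one or has a positive derivative on $(0,1)$. So (12) strictly increases whenever the continuous function $N$ increases weakly everywhere and strictly at $v=1$.

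**Part (a).** The null models are nested in $\Gamma$. By Lemma 2 and the construction in A.1, $J(c)$ is the maximum of $J_G(c)$ over those models. Hence $J$ and $M$ are nondecreasing in $\Gamma$, and the closed form shows that they are continuous in $\Gamma$.

Moreover, $M(1)=\tau$ increases strictly from zero to one, since $d\log\tau/d\gamma=\coth(\gamma/3)-\coth(\gamma/2)>0$. As $\tau v\le M(v)\le\min(v,\tau)$, it follows that $\beta^*$ increases continuously and strictly from zero to one.

The variable $\eta+\Delta$ is symmetric with a positive density, so $0<N(v)<v$ for $v>0$. Thus $\theta\in(0,1)$, and the equation in (a) has a unique solution.

The mean of $g$ is bounded and continuous in the prognostic discrepancies, because $\eta$ has a density. By (10) and bounded differences,

$$V\to(\omega/2)^m(\theta-\beta^*)\quad\text{in probability}.$$

Since $\hat\sigma$ is bounded, power tends to one if $\beta^*<\theta$ and to zero if $\beta^*>\theta$.

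**Part (b).** The density $f$ of $\eta$ is symmetric and log-concave. Therefore

$$E(\operatorname{sgn}D_0\mid|D_0|=d)=\frac{f(d-\delta)-f(d+\delta)}{f(d-\delta)+f(d+\delta)}$$

is nonnegative and nondecreasing in $d\ge0$. It follows that $E\chi(D_0)\le N_0(v)$ for every odd function $\chi$ with $|\chi|\le1$ and $E|\chi(D_0)|\le v$. Take

$$\chi(d)=E[\operatorname{sgn}(d+\Delta)1\{|d+\Delta|>t_v\}].$$

This function is odd because $\Delta$ is symmetric, and it satisfies both constraints. Hence $N(v)\le N_0(v)$.

By the Cauchy–Schwarz inequality, $f$ has its unique maximum at zero. Being positive and log-concave, it is strictly decreasing on $[0,\infty)$. Consequently

$$N(1)=P(|\eta+\Delta|<\delta)<P(|\eta|<\delta)=N_0(1)$$

unless $\Delta=0$ almost surely. The claim follows from (12) and part (a).

**Part (c).** When every $\Delta_k=0$, the $D_k$ are identically distributed and independent of the assignments. The total mass $|W_k|$ has mean $\omega_k/2$ and second moment $\omega_k/4$. Put $g_1(d)=Eg(d,D_2,\dots,D_m)$. Uniformly in $k$,

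$$f_k=(\omega/2)^{m-1}|W_k|\{g_1(D_k)-\theta\}+o(1).$$

The limits of $g_1$ at $\pm\infty$ differ by $2q_m>0$, so $\varsigma>0$. By (11), both $\hat\sigma^2$ and $\sigma_K^2$ converge to

$$m^2(\omega/2)^{2m-2}(\omega/4)\,\varsigma^2 .$$

Also $\sqrt K\,EV\to(\omega/2)^ma$. The Normal limit in A.4 now gives the stated power. ∎
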